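# The Sharp Tolerance of AlphaZero's Tree Search to Prior Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the use of learned policies to guide search, we study how accurate the prior of AlphaZero's selection rule, PUCT, must be for the search to be efficient. Under a uniform prior, its regret is known to be doubly exponential in the depth $D$ in the worst case. We prove that there is a *sharp threshold*. Let $\pi^*$ be the probability that the prior alone plays an optimal line. If $\pi^*\ge 1/e$, then PUCT with a suitable exploration constant has regret $\widetilde{\mathcal O}(D\sqrt{KN})$ after $N$ simulations, where $K$ is the branching factor. Our second main result shows that $1/e$ is *tight*. If $\pi^*$ is only known to exceed a smaller constant, then the worst-case regret is doubly exponential in $D$ for every exploration constant, even with an exact value function. The transition occurs in a window of width $\Theta(D^{-1/2})$. We also identify the threshold in two-player games, where prior errors add along a player's own moves and combine in Euclidean norm across the opponent's replies.

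## 1 Introduction

Monte Carlo tree search with a learned prior is the planning component of AlphaGo Zero and AlphaZero (Silver et al., 2017; 2018). At each node, the selection rule PUCT adds to the average return of a move a bonus proportional to the move's prior probability. The prior is meant to make very large trees searchable. However, PUCT lacks a guarantee that turns a good prior into a small search effort, as Orseau & Lelis (2021) point out. With a uniform prior, it can need doubly exponentially many simulations in the depth of the tree (Orseau & Munos, 2024).

The bonus has two opposite effects on an optimal move. At the node where the move is chosen, its bonus protects it against poor returns. At the nodes below, the bonuses of bad moves create those poor returns, because every exploratory simulation is averaged into all of its ancestors. A better prior strengthens the first effect and weakens the second. This leads to the following question:

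> *How accurate must the prior be for PUCT to have regret polynomial in the depth?*

For an example, consider a theorem prover that searches for a long derivation, and suppose that its policy writes a best derivation unaided in one attempt out of three. Sampling from the policy then succeeds after three attempts on average. One might expect tree search with the same policy and a perfect value function to be safe. We show that one success in three is not enough in the worst case, whereas two in five is.

### 1.1 Our Results and Implications

**Results.** Let $\pi^*$ be the product of the prior probabilities along an optimal line of a single-player tree. If $\ln(1/\pi^*)\le 1+1/(100\sqrt D)$, then PUCT with a suitable exploration constant has regret $\widetilde{\mathcal O}(D\sqrt{KN})$ (Theorem 3.1). The tree may have $K^D$ leaves, the rewards may be noisy, and the prior is arbitrary away from the optimal line.

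The constant $1/e$ cannot be lowered. Fix $p<1/e$ and an exploration constant $c\ge1$. For every $N$ between $\mathcal O(c^2)$ and $c^2\,2^{2^{D-\mathcal O(1)}}$, we construct a binary tree with $\pi^*\ge p$ on which most simulations go to a root move that is suboptimal by a constant (Theorem 3.3). The hidden constants depend only on $p$. In these trees the value function is exact, and the prior ranks the optimal move first at every node. The two bounds determine the width of the critical window up to a constant factor (Corollary 3.8).

For two-player games, we define the *prior error* $M$ of a strategy by a recursion on the tree. We prove a regret bound whenever $M<1$. Conversely, every strategy with $M>1$ can be completed to a game with doubly exponential regret, while adding arbitrarily little prior error (Theorems 4.1 and 4.2).

**Implications.** The threshold corresponds to one expected mistake of the prior along the whole optimal line. Increasing $c$ does not move it, since $c$ scales both effects of the bonus equally. Beyond the threshold, the difficulty is not one of discovery. In our trees, PUCT reaches the optimal leaf at once and later abandons it.

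### 1.2 Additional Related Work

The closest work is by Orseau & Munos (2024), who build on Coquelin & Munos (2007). They show that PUCT with the uniform prior can need $2^{2^{D-\mathcal O(\log(cD))}}$ simulations to reach the optimal leaf of a chain. Their instance has $\pi^*=2^{-D}$, which leaves open what a good prior achieves. The last stage of our construction (Lemma 3.7) adapts their argument that visit counts can square from one level to the next.

Following Kocsis & Szepesvári (2006), convergence rates have been proved for other bonuses that do not use a prior (Shah et al., 2020; Dam et al., 2024; Kong & Indelman, 2026). Rosin (2011) and Grill et al. (2020) analyze prior-weighted selection at a single node. Wang et al. (2026) state a planning-error bound for a PUCT-type search inside a hierarchical planner. Levin tree search, a different algorithm for deterministic problems, finds a goal within $\mathcal O(D/\pi^*)$ expansions (Orseau et al., 2018). To our knowledge, no earlier work determines which priors make PUCT polynomial in the depth.

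Feng et al. (2020) show that a suboptimal bandit arm whose index is raised by $B/n$ after $n$ pulls causes extra regret of order $B$, provided that the optimal arm's rewards are not lowered. Lemmas 3.2 and 3.5 adapt their upper and lower accounting, with the numerator of the PUCT bonus in the role of $B$. We also index a subtree's returns by its own visit count, as in their arm coupling. Lowering the optimal arm's rewards is known to be far more harmful (Jun et al., 2018). In a tree, both kinds of distortion occur together.

## 2 The Model: Tree Search Guided by a Prior

An instance is a finite rooted tree of depth at most $D$, with at most $K$ children per node. Each internal node belongs to Max or to Min. The instance is *single-player* if all of them belong to Max. Each leaf $\ell$ gives independent rewards from a distribution on $[0,1]$ with mean $\mu_\ell$. Let $V(u)$ be the minimax value of node $u$, and let $V^*$ be the value of the root. Each non-root node $a$ has a *prior* $P_a>0$, and the priors of the children of a node sum to one.

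Every node $u$ stores a visit count $n_u$ and a total return $S_u$, both initially zero. A *simulation* starts at the root. At a leaf, it stops and returns a fresh reward. At an internal node with $n_u=0$, it stops and returns an *evaluation* in $[0,1]$. At any other node $u$, it moves to the child $a$ with the largest index

$$I_a=Q_a+\frac{c\,P_a\sqrt{n_u}}{1+n_a}. \tag{1}$$

Here $c>0$ is the *exploration constant*. We set $Q_a=S_a/n_a$ if $u$ belongs to Max, and $Q_a=1-S_a/n_a$ if $u$ belongs to Min. As in AlphaZero, an unvisited move counts as a loss, so $Q_a=0$ when $n_a=0$. Ties are broken in a fixed order.

When the simulation stops, each node on its path adds one to its count and adds the return to its total. Thus $n_u=1+\sum_a n_a$ at every visited internal node.

The evaluator is *exact* if it returns $V(u)$ at $u$. It is *conservative* if its conditional mean given the past is at most $V(u)$. In a single-player tree, a rollout under any policy is conservative. An instance is *deterministic* if all its rewards and evaluations are constants.

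### 2.1 Performance Measures

The *regret* after $N$ simulations is
$$R(N)=NV^*-S_{\rm root}.$$
With rollouts, this is the usual cumulative regret. In general, $R(N)/N$ is the amount by which the search underestimates the root. The *gap* of a root move $b$ of Max is $V^*-V(b)$.

In a single-player tree, an *optimal line* is a path from the root to a leaf of mean $V^*$. We write $\pi^*$ for the largest product of priors along an optimal line.

## 3 PUCT Has a Sharp Threshold at $1/e$

This section concerns single-player trees. We first bound the regret above the threshold, then show that the threshold is tight, and finally locate the critical window. Complete proofs are in Appendix B.

### 3.1 Regret Upper Bound Above the Threshold

**Theorem 3.1.** *Fix $N\ge2$ and $\delta\in(0,1)$, and let $\lambda=\sqrt{\frac12\ln(2KDN/\delta)}$. Suppose that*
$$\pi^*\ge\exp\Big(-1-\frac1{100\sqrt D}\Big)\qquad\text{and}\qquad c\ge150(1+\lambda)D\sqrt K .$$
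*Then, for any evaluator, $R(N)\le2c\sqrt N$ with probability at least $1-\delta$. If the evaluator is conservative, then with probability at least $1-2\delta$ the most visited root move has gap at most $6cK/\sqrt N$. For deterministic instances, both claims hold surely with $\lambda=0$.*

In particular, $\mathrm{poly}(D,K)/\varepsilon^2$ simulations, up to logarithmic factors, identify an $\varepsilon$-optimal move.

The proof fixes a target $x\in[0,1]$ and tracks the *deficit* $G_u=n_ux-S_u$. Roughly, (1) gives move $a$ a budget of $cP_a\sqrt{n_u}$, and the index of $a$ stays above $x$ while this budget covers its deficit. The key lemma bounds the deficits of the siblings of $a$, even when the budget of $a$ falls slightly short.

**Lemma 3.2.** *Let $u$ be a Max node, and let $a$ be a child with prior $P$. Let $z=0$, or let $0<z\le1/9$ and $P\ge1/3$. Suppose that*
$$G_a+1\le c(P+z)\sqrt{n_a+1}$$
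*has held before every simulation so far. If $\kappa$ siblings of $a$ have been visited, $m$ times in total, then*
$$\sum_{b\ne a}G_b\le\kappa+c(1-P)\sqrt{n_u}+c\sqrt{28z^3m}.$$

*Proof Sketch.* If $z=0$, the index of $a$ never falls below $x$, so a sibling is chosen only while its own budget covers its deficit. If $z>0$, the index of $a$ can fall below $x$, but only by $cz/\sqrt{n_a+1}$, and only while the siblings hold an $\mathcal O(z)$ fraction of the visits. Applying these facts at the last visit to each sibling gives the cubic term. ∎

Consider the ratio $G_u/(c\sqrt{n_u})$ along the optimal line. Up to lower-order terms, each level increases it by $1-P$ until it reaches $1$, and $\sum(1-P)\le\ln(1/\pi^*)$. This explains the constant $1/e$. Once the ratio is $1+z$, each level adds a further $\mathcal O(z^3)$. The excess $z$ therefore needs $\Omega(z^{-2})$ levels to double, which explains the term of order $1/\sqrt D$.

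### 3.2 Tightness of the Threshold

We now show that a small excess can be doubled within $\mathcal O(z^{-2})$ levels, at almost no cost in prior probability.

**Theorem 3.3.** *Let $\gamma\le1/8$ be a power of two. There are $\varepsilon_0,N_0>0$, depending only on $\gamma$, with the following property. Let $k=D-2^{17}\gamma^{-2}\ge1$ and $X=2^{2^k}$. For every $c>0$ and every $N\ge N_0\max\{c^2,c^{-2}\}$, there is a deterministic binary single-player instance of depth at most $D$ such that:*

1. *the evaluator is exact, every optimal move has prior at least $1-2\gamma^2$, and $\pi^*\ge e^{-1-3\gamma}$;*
2. *more than half of the first $N$ simulations go to a root move with gap at least*
$$\varepsilon=\min\{\varepsilon_0,\ \varepsilon_0c^2,\ cX/\sqrt N\}.$$

*In particular, $R(N)\ge\varepsilon N/2$.*

We build the instance from the bottom up. For a deterministic tree of value $1$, let $g(t)$ be its regret after $t$ simulations. Rule (1) is local, so $g(t)$ is also the deficit of this tree, with $x=1$, after $t$ visits inside any larger tree (Fact A.2).

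An *$(\eta,\Delta)$-extension* adds a new Max root with evaluation $1$ and two children. The *main child* is the old root, with prior $1-\eta$. The *decoy* is a leaf with reward $1-\Delta$ and prior $\eta$. We call $\eta$ the *cost* of the extension. Fix
$$\beta=2^{-21}\gamma^2,\qquad \omega=2^{30}\gamma^{-4}\max\{c,1/c\}. \tag{2}$$

**Definition 3.4.** Let $s\ge\omega^2$ be an integer. A deterministic tree is *$(s,z)$-overdrawn* if it has value $1$, an exact evaluator, rewards in $[1-\beta,1]$, and
$$g(t)\ge c\big(\sqrt t+z\sqrt s\big)\qquad\text{for all integers }t\ge s .$$

The construction has three stages. The first spends nearly all of the allowed prior error to create a small excess.

**Lemma 3.5.** *Apply $\gamma^{-2}$ extensions with $\eta=(1+2\gamma)\gamma^2$ and $\Delta=\beta$ to a leaf of reward $1$. The resulting tree is $(s,\gamma)$-overdrawn for every integer $s\ge\omega^2$.*

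The second stage is the main step.

**Lemma 3.6.** *Let $z\in[\gamma,64]$ be a power of two, and put $j=2^{16}/z^2$ and $s'=2^{22}s/z^2$. Any $(s,z)$-overdrawn tree can be made $(s',2z)$-overdrawn by $j$ extensions of total cost at most $j/(c\sqrt s)$.*

*Proof Sketch.* After about $s$ visits, an overdrawn child has index $1-\Omega(cz/\sqrt s)$. A decoy with a smaller gap then takes $\Omega(zs)$ consecutive visits. Repeating this at the next level is not immediate, because those visits increase the next parent's budget faster than they increase the deficit.

We use the priors of the decoys as timers. An unvisited decoy with prior $\eta$ is first tried at time about $(c\eta)^{-2}$, and we arrange for higher decoys to be tried slightly earlier. Each of the $j$ levels then sees the original overdrawn tree, so the same excess is used $j$ times. Together the decoys add $\Omega(cjz^2\sqrt s)$ to the deficit, which doubles the excess at scale $s'$. ∎

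Once the excess is a large constant, the time scale can be squared at every level.

**Lemma 3.7.** *Suppose that a deterministic tree of value $1$ has $g(T_0)\ge128c\sqrt{T_0}$, where $c\sqrt{T_0}\ge2$. Let $k\ge1$, $X=2^{2^k}$ and $4T_0\le N\le X^2T_0$. There are at most $k$ extensions, of total cost at most $2/(c\sqrt{T_0})$, after which more than half of the first $N$ simulations go to a root move with gap at least $64c/\sqrt{T_0}$.*

**Remarks.** Some growth of $c$ with $D$ is necessary in Theorem 3.1. For $c\ge1$, place $T_0=\lceil(128c)^2\rceil$ single-child nodes, all evaluated as $0$, above a leaf of reward $1$. Then $g(T_0)=T_0$, and Lemma 3.7 applies with cost at most $1/64$. So for $1\le c\le\sqrt D/256$, an inaccurate evaluator causes doubly exponential regret even when $\pi^*\ge63/64$.

Our upper bounds hold, with the same proofs, for any value in $[0,1]$ assigned to unvisited moves. Lemma 3.6 uses AlphaZero's value $0$, and we do not claim tightness under other conventions.

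### 3.3 The Critical Window

Define
$$W(D,p)=\inf_{c>0}\ \sup\ \frac{R(N)}{\sqrt N}.$$
The supremum is over all $N\ge2$ and all deterministic binary single-player instances with depth at most $D$ and $\pi^*\ge p$.

**Corollary 3.8.** *For all sufficiently large $D$,*
$$W(D,p)\le425D\quad\text{if }\ \ln\frac1p\le1+\frac1{100\sqrt D},$$
$$W(D,p)\ge2^{2^{D/2-2}}\quad\text{if }\ \ln\frac1p\ge1+\frac{3072}{\sqrt D}.$$
*The lower bound uses only exact evaluators.*

We have not optimized the constants, and the lower bound should be read as asymptotic in $D$.

## 4 The Threshold in Two-Player Games

In a game, the optimal line is replaced by a strategy. A *strategy* $\sigma$ for Max is a subtree that contains the root, one child of each of its Max nodes, and all children of each of its Min nodes. It *guarantees* $x=\min_{\ell\in\sigma}\mu_\ell$, and it is optimal if $x=V^*$. Let $\sigma^+$ consist of the nodes of $\sigma$ and their siblings, and let $J=|\sigma^+|$.

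For $u\in\sigma$, define
$$M_u=\begin{cases}0&\text{if }u\text{ is a leaf},\\ (1-P_a)+M_a&\text{if }u\text{ is a Max node with child }a\in\sigma,\\ \big(\sum_aM_a^2\big)^{1/2}&\text{if }u\text{ is a Min node.}\end{cases}\tag{3}$$
The *prior error* of $\sigma$ is $M=M_{\rm root}$. Note that $M_u\le M$ for all $u\in\sigma$. Proofs for this section are in Appendix C.

### 4.1 Regret Upper Bound

**Theorem 4.1.** *Let $\sigma$ guarantee $x$, and suppose that one of the following holds:*

*(a) $M<1$, and $\gamma=1-M$;*

*(b) $M\le1+\gamma$ for $\gamma=1/(100\sqrt D)$, and every move of Max in $\sigma$ has prior at least $1/3$.*

*Let $\lambda\ge\sqrt{\frac12\ln(JN/\delta)}$ and $c\ge(1+\lambda)\sqrt J/\gamma$. Then, for any evaluator, with probability at least $1-\delta$,*
$$Nx-S_{\rm root}\le2c\sqrt N .$$
*For deterministic instances, this holds surely with $\lambda=0$.*

The bound depends on the size of the strategy and not on the size of the game. The symmetric statement holds for Min. If both players have optimal strategies that meet the conditions, then $|S_{\rm root}/N-V^*|\le2c/\sqrt N$ with probability at least $1-2\delta$.

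### 4.2 Regret Lower Bound

Recursion (3) gives the correct criterion for each shape of strategy. A *template* is a finite tree in which every Max node has one child, with a given prior in $(0,1)$, and every child of a Min node is a Max node. Its prior error is given by (3).

**Theorem 4.2.** *Let $\sigma$ be a template with $M>1$. There is $d_0$, depending only on $M$, with the following property. For all $c,\zeta>0$, all $k\ge1$ and all sufficiently large $N$, there is a deterministic game with an exact evaluator such that:*

1. *the optimal strategy of Max is $\sigma$, preceded by at most $d_0+k$ moves of Max, and its prior error is at most $M+\zeta$;*
2. *$R(N)\ge c\,2^{2^k}\sqrt N$.*

*Proof Sketch.* We attach a decoy to every Max node and give Min's replies priors proportional to $M_a^2$. Min's search then divides its visits in the proportions that make the Cauchy–Schwarz step of Theorem 4.1 tight, so $g(t)\sim cM\sqrt t$. The game is therefore overdrawn, and Lemmas 3.6 and 3.7 apply. ∎

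---

# Appendix

## A Useful Facts and Inequalities

A decision of node $u$ *at time $t$* means a decision made when $n_u=t$. We write $y_+=\max\{y,0\}$.

**Fact A.1 (Hoeffding–Azuma).** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration, and let $\bar Y_i$ be the conditional mean of $Y_i$ given the past. Then each of $\sum_i(Y_i-\bar Y_i)$ and $\sum_i(\bar Y_i-Y_i)$ exceeds $\lambda\sqrt n$ with probability at most $e^{-2\lambda^2}$.

**Fact A.2.** In a deterministic instance, the statistics in the subtree of $u$ after $t$ visits to $u$ do not depend on the rest of the tree.

*Proof.* Use induction on $t$. A decision in the subtree reads only statistics of the subtree, and these change only when $u$ is visited. ∎

**Fact A.3.** If a node is visited infinitely often, then so is each of its children.

*Proof.* A child that is chosen finitely often has index $\Omega(\sqrt t)$ at time $t$. A child that is chosen infinitely often has index $o(\sqrt t)$. A child of the second kind exists, and it could not keep being chosen against one of the first kind. ∎

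## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.2

Consider a decision of $u$ at time $t$. Let $\nu=n_a+1$ at that moment, so that $m'=t-\nu\ge0$ is the number of earlier visits to siblings of $a$. We have $Q_a\ge S_a/\nu$, also when $n_a=0$. Hence
$$I_a\ge x-\frac{G_a+x-cP\sqrt t}{\nu}\ge x-\phi,\qquad\text{where }\ \phi=\frac{c\big((P+z)\sqrt\nu-P\sqrt t\big)_+}{\nu}.$$
Since $t\ge\nu$, we have $\phi\le cz/\sqrt\nu$. If $\phi>0$, then $z>0$ and
$$t<(1+3z)^2\nu\le(1+7z)\nu,$$
so $m'\le7z\nu$. In all cases,
$$\phi\sqrt{m'}\le c\sqrt{7z^3}. \tag{4}$$

Now consider the current counts. A sibling with $n_b=0$ has $G_b=0$, and one with $n_b=1$ has $G_b\le1$. Suppose that $n_b\ge2$. Let $t_b$, $\phi_b$ and $m_b$ be the values of $t$, $\phi$ and $m'$ when $b$ was last chosen, and let $S_b'$ be its total at that moment. Then
$$\frac{S_b'}{n_b-1}+\frac{cP_b\sqrt{t_b}}{n_b}\ge x-\phi_b .$$
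Multiply by $n_b-1$, and note that the last return adds at most $1$ to the deficit. Since $m_b\ge n_b-1\ge1$, inequality (4) gives
$$G_b\le1+cP_b\sqrt{n_u}+c\sqrt{7z^3}\,\frac{n_b-1}{\sqrt{m_b}} .$$

Number all visits to siblings $1,\dots,m$ in time order. The first $n_b-1$ visits to $b$ have numbers at most $m_b$. Therefore
$$\sum_{b:\,n_b\ge2}\frac{n_b-1}{\sqrt{m_b}}\le\sum_{i=1}^m\frac1{\sqrt i}\le2\sqrt m .$$
Summing the bounds on $G_b$ proves the lemma. ∎

### B.2 Proof of Theorem 3.1

The regret bound is a special case of Theorem 4.1(b), which Appendix C.1 derives from Lemma 3.2. Let $\sigma$ be an optimal line attaining $\pi^*$. Then $x=V^*$, $J\le1+KD\le2KD$, and
$$M=\sum(1-P_a)\le\ln(1/\pi^*)\le1+\frac1{100\sqrt D},$$
where the sum is over the moves of $\sigma$. Each of these moves has prior at least $\pi^*\ge e^{-1.01}>1/3$. Finally, $100\sqrt{DJ}\le150D\sqrt K$. Hence $R(N)\le2c\sqrt N$ with probability at least $1-\delta$.

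For the second claim, let simulation $i\ge2$ take root move $b_i$ and return $Y_i$. The node at which it stops is determined by the past and has value at most $V(b_i)$. So $Y_i$ has conditional mean at most $V(b_i)$. By Fact A.1 and a union bound, with probability at least $1-2\delta$,
$$\sum_bn_b\big(V^*-V(b)\big)\le R(N)+1+\lambda\sqrt N\le3c\sqrt N .$$
In a deterministic instance, this holds surely with $\lambda=0$. The most visited move has $n_b\ge(N-1)/K\ge N/(2K)$, which gives the claim. ∎

### B.3 Proof of Lemma 3.5

It suffices to show that $g(t)\ge(1+\gamma)c\sqrt t$ for all $t\ge\omega^2$. Suppose that this fails for some such $t$. Put $L=\gamma^{-2}$ and $\xi=\gamma/8$. By (2),
$$c/\sqrt t\le2^{-30}\gamma^4,\qquad c\sqrt t\ge2^{30}\gamma^{-4}.$$
Let $m$ be the total number of visits to decoys, so that $g(t)=\beta m$. Then
$$m\le2c\sqrt t/\beta\le2^{-8}\gamma^2t\le\xi t/2 .$$
Also $L+1\le\xi t/2$. Hence the optimal leaf, and every node above it, has at least $t-m-L\ge(1-\xi)t+1$ visits.

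Fix one of the $L$ internal nodes, and consider the last time $t_1$ at which it chose its main child. Both $t_1$ and the count of the main child at that moment lie in $[(1-\xi)t,t]$. So the main child had index at most
$$1+2c/\sqrt t\le1+\xi\beta .$$
An unvisited decoy would have had index $c\eta\sqrt{t_1}>2$. The decoy therefore had some number $m_1\ge1$ of visits, and
$$1-\beta+\frac{c\eta\sqrt{t_1}}{1+m_1}\le1+\xi\beta .$$
This gives
$$\beta(1+m_1)\ge\frac{\sqrt{1-\xi}}{1+\xi}\,c\eta\sqrt t\ge(1-2\xi)\,c\eta\sqrt t .$$
Summing over the $L$ nodes,
$$g(t)\ge(1+2\gamma)(1-\gamma/4)\,c\sqrt t-L\beta\ge\Big(1+\frac{3\gamma}2\Big)c\sqrt t-1\ge(1+\gamma)c\sqrt t .$$
This is a contradiction. ∎

### B.4 Proof of Lemma 3.6

Let $u_0$ be the root of the given tree. For $i=1,\dots,j$, create $u_i$ by an $(\eta_i,\Delta)$-extension, where
$$\Delta=\frac{cz}{8\sqrt s}=\frac{256c}{\sqrt{s'}},\qquad\eta_i=\frac1{cw_i},\qquad w_i=\Big(2-\frac i{2j}\Big)\sqrt s .$$
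Let $g_i$ be the regret function of the tree rooted at $u_i$. The total cost is at most $j/(c\sqrt s)$. From (2), $s\ge\omega^2$ and $\gamma\le z\le64$, we have
$$\Delta\le\beta\le\frac1{32j},\qquad 2c+1\le2\beta\sqrt s,\qquad j\le\min\{s,\ zs/3\},\qquad\eta_i<\frac12 . \tag{5}$$
In particular, all returns remain in $[1-\beta,1]$.

**Step 1: higher decoys are tried earlier.** Let $\tau_i$ be the time at which $u_i$ first chooses its decoy. It is well defined and finite by Facts A.2 and A.3. At time $1$, node $u_i$ chooses its main child, since $\eta_i<1/2$. At a time $t$ with $2\le t\le\tau_i$, the decoy has index $\sqrt t/w_i$. The main child then has $t-1$ visits, so its index lies in $[1-\beta,\ 1+c/\sqrt t]$.

The decision at time $\tau_i$ gives $\sqrt{\tau_i}\ge(1-\beta)w_i$. As $w_i\ge\frac32\sqrt s$, this implies $\tau_i\ge2s$. The decision at time $\tau_i-1\ge s$ gives
$$\sqrt{\tau_i-1}\le(1+c/\sqrt s)\,w_i\le w_i+2c .$$
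By (5), it follows that
$$|\sqrt{\tau_i}-w_i|\le2\beta\sqrt s\le\frac{\sqrt s}{16j}.$$
Consecutive values of $w_i$ differ by $\sqrt s/(2j)$. Therefore
$$4s>\tau_1>\tau_2>\dots>\tau_j\ge2s. \tag{6}$$

**Step 2: every decoy takes many visits.** Fix $i$, and consider the decision of $u_i$ at time $\tau_i$. The nodes $u_1,\dots,u_{i-1}$ have fewer than $\tau_i$ visits, so by (6) none of them has tried its decoy. Hence $u_{i-1}$ has $n=\tau_i-1$ visits, $u_0$ has $\tau_i-i\ge s$ visits, and
$$g_{i-1}(n)=g_0(\tau_i-i)\ge c\big(\sqrt{\tau_i-i}+z\sqrt s\big).$$

Let $\tau_i<t\le\tau_i-i+zs$. By concavity, $\sqrt t\le\sqrt{\tau_i-i}+z\sqrt s/2$. If the main child still has $n$ visits at time $t$, then its index is at most
$$1-\frac{g_{i-1}(n)-c\sqrt t}{n}\le1-\frac{cz\sqrt s/2}{4s}=1-\Delta .$$
The decoy has now been visited, so its index exceeds $1-\Delta$. By induction on $t$, the decoy is chosen at every time in $[\tau_i,\ \tau_i-i+zs]$. It thus receives at least $zs-j\ge2zs/3$ visits before $u_{i-1}$ receives its $\tau_i$-th visit.

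**Step 3: the excess doubles.** Consider the tree after $t\ge s'$ visits to $u_j$. Now let $n$ be the number of visits to $u_0$, and let $m$ be the total number of visits to the $j$ new decoys. Then
$$n\le t\le n+m+j,\qquad g_j(t)=g_0(n)+\Delta m .$$

Suppose first that $n\ge4s$. By (6), each $u_{i-1}$ has more than $\tau_i$ visits. Step 2 gives $m\ge2jzs/3=zs'/96$, and in particular $m\ge j$. Hence
$$\sqrt n\ge\frac n{\sqrt t}\ge\sqrt t-\frac{2m}{\sqrt{s'}} .$$
Since $g_0(n)\ge c\sqrt n$, we obtain
$$g_j(t)\ge c\sqrt t+\frac{254\,cm}{\sqrt{s'}}\ge c\big(\sqrt t+2z\sqrt{s'}\big).$$

Suppose instead that $n<4s$. As $s'\ge2^{10}s$, we have $m\ge t-5s\ge3t/4$. Since $2z\le128$,
$$g_j(t)\ge\Delta m\ge\frac{192\,ct}{\sqrt{s'}}\ge192\,c\sqrt t\ge c\big(\sqrt t+2z\sqrt{s'}\big).$$
So the new tree is $(s',2z)$-overdrawn. ∎

### B.5 Proof of Lemma 3.7

Let $\alpha=128c/\sqrt{T_0}$. Since $g(T_0)\le T_0$, we have $\alpha\le1$ and $T_0\ge256$. For $i\ge0$, define
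$$\alpha_i=\Big(\frac12+2^{-i-1}\Big)\alpha,\qquad\Delta_i=\frac{\alpha_i+\alpha_{i+1}}2,\qquad T_i=4^i\,16^{2^i-1}\,T_0 .$$
Direct calculation gives $T_{i+1}=2^{6-2i}T_i^2/T_0$, and hence
$$\alpha_i-\Delta_i=\Delta_i-\alpha_{i+1}=2^{-i-3}\alpha=\frac{c\sqrt{4T_{i+1}}}{T_i},\qquad T_{i+1}\ge2^{i+4}T_i . \tag{7}$$

Let tree $0$ be the given tree. Obtain tree $i+1$ from tree $i$ by the extension with $\eta=1/(c\sqrt{T_i})$ and $\Delta=\Delta_i$. By (7), the costs sum to at most $2/(c\sqrt{T_0})$. Let $g_i$ be the regret function of tree $i$. We prove by induction that:

(i) $g_i(T_i)\ge\alpha_iT_i$;

(ii) in tree $i+1$, the main child of the root receives at most $T_i$ of the first $4T_{i+1}$ simulations.

Claim (i) holds for $i=0$ by assumption. Assume (i) for $i$, and suppose that the root of tree $i+1$ chooses its main child for the $(T_i+1)$-th time at a time $t<4T_{i+1}$. By (7), the main child has index at most
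$$1-\alpha_i+\frac{c\sqrt t}{T_i}<1-\Delta_i .$$
The decoy has index greater than $1-\Delta_i$ if it has been visited, and index $\sqrt{t/T_i}\ge1$ otherwise. This contradiction proves (ii). By (ii) and (7),
$$g_{i+1}(T_{i+1})\ge\Delta_i(T_{i+1}-T_i-1)\ge\alpha_{i+1}T_{i+1}+2^{-i-3}\alpha T_{i+1}-2\alpha T_i\ge\alpha_{i+1}T_{i+1},$$
which is (i) for $i+1$.

Finally, $X^2T_0\le4T_k$, so $4T_i\le N\le4T_{i+1}$ for some $i<k$. In tree $i+1$, claim (ii) shows that the top decoy receives at least $N-T_i-1>N/2$ of the first $N$ simulations. Its gap is $\Delta_i\ge\alpha/2$. ∎

### B.6 Proof of Theorem 3.3

We first combine the last two stages. Let $F=\prod_z2^{22}/z^2$, where $z$ ranges over $\gamma,2\gamma,\dots,64$. This integer depends only on $\gamma$.

**Lemma B.1.** *Let a tree be $(s,\gamma)$-overdrawn. Let $k\ge1$, $X=2^{2^k}$ and $4Fs\le N\le X^2Fs$. There are at most $\frac43\,2^{16}\gamma^{-2}+k$ extensions, of total cost at most $2^{17}\gamma^{-2}/(c\sqrt s)$, after which more than half of the first $N$ simulations go to a root move with gap at least $64c/\sqrt{Fs}$.*

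*Proof.* Apply Lemma 3.6 for $z=\gamma,2\gamma,\dots,64$. This uses at most $\frac43\,2^{16}\gamma^{-2}$ extensions, each of cost at most $1/(c\sqrt s)$. The result is $(Fs,128)$-overdrawn. Now apply Lemma 3.7 with $T_0=Fs$. ∎

To prove the theorem, set $N_0=2^{63}\gamma^{-8}F$, so that $N\ge8F\omega^2$. Let
$$s=\big\lceil\max\{\omega^2,\ N/(FX^2)\}\big\rceil .$$
Then $N\le X^2Fs$. Since $X^2\ge16$, we also have
$$4Fs\le8\max\{F\omega^2,\ N/X^2\}\le N .$$
Apply Lemma B.1 to the tree of Lemma 3.5. The depth of the result is at most $2^{17}\gamma^{-2}+k=D$. The gap is at least
$$\frac{64c}{\sqrt{Fs}}\ge\min\Big\{\frac c{\omega\sqrt F},\ \frac{cX}{\sqrt N}\Big\}.$$
This proves claim 2 with $\varepsilon_0=2^{-30}\gamma^4/\sqrt F$. No return exceeds $V^*=1$, so $R(N)\ge\varepsilon N/2$.

It remains to check the priors. The extensions of Lemma 3.5 cost $1+2\gamma$ in total. By (2), all the others cost at most $\gamma^2$ in total. Each individual cost is at most $2\gamma^2$. Using $-\ln(1-\eta)\le\eta(1+\eta)$ for $\eta\le1/2$, and $\gamma\le1/8$,
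$$\ln(1/\pi^*)\le(1+\gamma)^2(1+2\gamma^2)\le1+3\gamma .\qquad∎$$

### B.7 Proof of Corollary 3.8

The upper bound is Theorem 3.1 with $K=2$, $\lambda=0$ and $c=150\sqrt2\,D$.

For the lower bound, let $D\ge2^{26}$, and choose a power of two $\gamma\in[512/\sqrt D,\ 1024/\sqrt D]$. Then $\gamma\le1/8$ and $e^{-1-3\gamma}\ge p$, and Theorem 3.3 applies with $k\ge D/2$. Taking $N$ large shows that, for every $c$, the supremum is at least $cX/2$.

For $c<1$, consider also an exactly evaluated root with two leaves. One has reward $1$ and prior $0.4>p$. The other has reward $1/2$ and prior $0.6$. The worse leaf is chosen first, and afterwards its index exceeds $1/2$. The better leaf has index $0.4c\sqrt t<1/2$ for $t\le c^{-2}$. At $N=\lceil c^{-2}\rceil\ge2$, this gives
$$R(N)=\frac{N-1}2\ge\frac{\sqrt N}{4c}.$$
Hence, for every $c>0$, the supremum is at least $\sqrt{X/8}\ge2^{2^{D/2-2}}$. ∎

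## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Draw the reward sequence of each leaf in advance. Consider the event that, for every leaf $\ell\in\sigma$ and every $n\le N$, the first $n$ rewards of $\ell$ sum to at least $n\mu_\ell-\lambda\sqrt n$. By Fact A.1 and a union bound, it has probability at least $1-\delta$. In a deterministic instance, it holds with $\lambda=0$. We work on this event.

For $u\in\sigma$, let $H_u$ be the number of visited nodes of $\sigma^+$ in the subtree of $u$, including $u$. Put
$$Z_u=H_u+\lambda\sum_\ell\sqrt{n_\ell},$$
where $\ell$ ranges over the leaves of $\sigma$ in that subtree.

A simulation visits at most one new node, so $H_u\le\min\{n_u,J\}\le\sqrt{Jn_u}$. If $u$ is not the root, then also $H_u+1\le\min\{n_u+1,J\}$. By Cauchy–Schwarz, $\sum_\ell\sqrt{n_\ell}\le\sqrt{Jn_u}$. The assumption on $c$ therefore gives
$$Z_u\le\gamma c\sqrt{n_u},\qquad\text{and}\qquad Z_u+1\le\gamma c\sqrt{n_u+1}\ \text{ if }u\text{ is not the root}. \tag{8}$$

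Let $h_u\le D$ be the height of $u$ in $\sigma$. Set $r_u=M_u$ in case (a), and $r_u=M_u(1+\gamma h_u/D)$ in case (b). We prove by induction on $h_u$ that, throughout the first $N$ simulations,
$$G_u\le c\,r_u\sqrt{n_u}+Z_u . \tag{9}$$
This is trivial when $n_u=0$, so assume $n_u\ge1$.

**Leaves.** Since $\mu_u\ge x$, we have $G_u\le\lambda\sqrt{n_u}\le Z_u$.

**Min nodes.** The evaluation of $u$ adds at most $1$ to the deficit, and $Z_u=1+\sum_aZ_a$. By (3), $\sum_ar_a^2\le r_u^2$. Hence Cauchy–Schwarz gives
$$G_u\le1+\sum_aG_a\le Z_u+c\sum_ar_a\sqrt{n_a}\le Z_u+c\,r_u\sqrt{n_u}.$$

**Max nodes.** Let $a$ be the child in $\sigma$, with prior $P$. Put
$$\bar r=r_a+1-P,\qquad z=(r_a+\gamma-P)_+=(\bar r+\gamma-1)_+ .$$
By (8) and the induction hypothesis, $G_a+1\le c(P+z)\sqrt{n_a+1}$ at all times.

In case (a), $\bar r=r_u\le M=1-\gamma$, so $z=0$. In case (b), $h_a=h_u-1$ gives
$$\bar r\le r_u-\frac{\gamma M_u}D\le(1+\gamma)M_u\le(1+\gamma)^2, \tag{10}$$
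so $z\le4\gamma\le1/9$. Thus Lemma 3.2 applies in both cases. In its notation, $Z_u=1+Z_a+\kappa$ and $n_a+m\le n_u$. Therefore
$$\begin{aligned}G_u&\le Z_u+c(1-P)\sqrt{n_u}+c\Big(r_a\sqrt{n_a}+\sqrt{28z^3m}\Big)\\&\le Z_u+c\Big(1-P+\sqrt{r_a^2+28z^3}\Big)\sqrt{n_u}.\end{aligned}$$

If $z=0$, the last bracket equals $\bar r\le r_u$, as required. If $z>0$, we are in case (b). Then $r_a>P-\gamma>1/4$. Also $\bar r>1-\gamma$, so (10) gives $M_u>1/2$. The bracket is at most
$$\bar r+\frac{14z^3}{r_a}\le\bar r+56(4\gamma)^3\le\bar r+\frac\gamma{2D}\le r_u .$$
Here we used $1/D=10^4\gamma^2$ and (10). This completes the induction.

At the root, (8) and (9) give $Nx-S_{\rm root}\le c(r_{\rm root}+\gamma)\sqrt N\le2c\sqrt N$. ∎

### C.2 Proof of Theorem 4.2

Choose a power of two $\gamma\le1/8$ with $1+\gamma<M$, and take $\beta$ from (2). Complete $\sigma$ to a game as follows.

- Every leaf of $\sigma$ has reward $1$.
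- A Max node whose child has prior $P$ receives a decoy with prior $1-P$ and reward $1-\beta$.
- At a Min node $u$, the child $a$ has prior $f_a=M_a^2/M_u^2$. This is positive, because $a$ is a Max node.

Every internal node has value $1$ and is evaluated exactly. Let $g_u$ be the regret function of the subtree of $u$.

**Lemma C.1.** *For every $u\in\sigma$, $g_u(t)/(c\sqrt t)\to M_u$ as $t\to\infty$.*

*Proof.* We use induction on the height. The claim is trivial at leaves. At an internal node, Fact A.3 shows that the counts of all children tend to infinity with $t$.

Let $u$ be a Max node with main child $a$. Let $\eta=1-P_a$, and let $m(t)$ be the count of the decoy at time $t$. By induction, $Q_a\to1$. So the decoy has index at least $1-o(1)$ whenever it is chosen. Applying this at the last such time before $t$ gives
$$\beta m(t)\le(1+o(1))\,c\eta\sqrt t .$$
Hence $n_a/t\to1$ and $I_a\to1$. The last time before $t$ at which $a$ was chosen is $t-\mathcal O(\sqrt t)$, and the decoy then had index at most $1+o(1)$. This gives
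$$\beta m(t)\ge(1-o(1))\,c\eta\sqrt t .$$
Thus $g_u(t)=g_a(n_a)+\beta m(t)=(M_a+\eta+o(1))\,c\sqrt t$.

Let $u$ be a Min node, and put $y_a=n_a/(f_at)$. By induction,
$$I_a=\frac{g_a(n_a)}{n_a}+\frac{cf_a\sqrt t}{1+n_a}=(1+o(1))\,\frac c{\sqrt t}\Big(\frac{M_u}{\sqrt{y_a}}+\frac1{y_a}\Big).$$
The bracket is the same strictly decreasing function of $y_a$ for all children. Some child has $y_a\le1$, since $\sum_af_ay_a<1$. So the chosen child has $y_a\le1+o(1)$.

Applying this at the last choice of each child gives $\limsup n_a/t\le f_a$. Since $\sum_an_a=t-1$ and $\sum_af_a=1$, it follows that $n_a/t\to f_a$. Therefore
$$\frac{g_u(t)}{c\sqrt t}\to\sum_aM_a\sqrt{f_a}=M_u .\qquad∎$$

Since $M>1+\gamma$, Lemma C.1 shows that the game is $(s,\gamma)$-overdrawn for all sufficiently large $s$. The proofs of Lemmas 3.6 and 3.7 use only the returns of the given tree, so Lemma B.1 applies to this game.

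Let $X=2^{2^k}$ and $s=\lceil N/(FX^2)\rceil$. For large $N$, we have $4Fs\le N\le X^2Fs$ and $Fs\le2N/X^2$. Lemma B.1 adds at most $d_0+k$ moves of Max, where $d_0=2^{17}\gamma^{-2}$. Their total cost tends to zero as $N\to\infty$, so by (3) the prior error is eventually at most $M+\zeta$. Finally,
$$R(N)\ge\frac N2\cdot\frac{64c}{\sqrt{Fs}}\ge cX\sqrt N .\qquad∎$$
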